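# THE DERIVATIVE-CODERIVATIVE INCLUSION ALONG A SINGLE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Zagrodny showed that the graphical derivative of the subgradient mapping of a prox-regular, subdifferentially continuous function on $\mathbb R^n$ is included in the coderivative, provided that the mapping is proto-differentiable. We ask what remains when differentiability is known in one direction only. In the plane, and more generally when the normals to the subgradient graph span at most $n+2$ dimensions, the inclusion survives in that direction up to sign. The sign cannot be fixed and the bound cannot be raised, even for convex functions. For functions with lipschitzian gradient in any dimension, a directional derivative of the gradient lies in the convex hull of a hyperplane section of the coderivative value. That section can be the vertex set of any polytope having the derivative in its interior relative to the hyperplane.

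## 1. Introduction

For a $C^2$ function $f$, the vector $\nabla^2f(\bar x)w$ can be computed in two ways. One can differentiate $\nabla f$ along the ray from $\bar x$ in the direction $w$, or one can take the gradient of the scalar function $\langle w,\nabla f\rangle$. In nonsmooth analysis the first operation becomes the graphical derivative of the subgradient mapping and the second becomes its coderivative. Rockafellar and Zagrodny [1] proved that the first is included in the second when the subgradient mapping is differentiable in all directions. The first operation involves just one ray, however, and along a trajectory or a path of solutions one direction may be all that is available. Is differentiability in that direction enough?

We follow the notation of [2]. Thus $\partial f$ is the limiting subgradient mapping of $f:\mathbb R^n\to\overline{\mathbb R}$, while $T$ and $N$ denote the tangent cone and the limiting normal cone, and "con" denotes the convex hull. For $\bar v\in\partial f(\bar x)$, the derivative and coderivative are
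$$D(\partial f)(\bar x|\bar v)(w)=\{z\mid (w,z)\in T_{\operatorname{gph}\partial f}(\bar x,\bar v)\},$$
$$D^*(\partial f)(\bar x|\bar v)(w)=\{z\mid (z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,\bar v)\}.$$
We also use the symmetrized coderivative
$$D^*_\pm(\partial f)(\bar x|\bar v)(w)=D^*(\partial f)(\bar x|\bar v)(w)\ \cup\ -D^*(\partial f)(\bar x|\bar v)(-w),$$
which corresponds to Mordukhovich's symmetric subdifferential [3].

A vector $(w,z)$ is *derivable* if the distance from $(\bar x,\bar v)+t(w,z)$ to $\operatorname{gph}\partial f$ is $o(t)$ as $t\searrow0$. *Proto-differentiability* means that every tangent vector is derivable. When $f$ is of class $C^{1+}$ (differentiable with locally lipschitzian gradient), we drop $\bar v$ from the notation, and derivability says that
$$z=\lim_{t\searrow0}\frac{\nabla f(\bar x+tw)-\nabla f(\bar x)}{t}.\tag{1.1}$$

The function $f$ is *prox-regular and subdifferentially continuous* at $\bar x$ for $\bar v$ [4] if it is locally lower semicontinuous at $\bar x$, one has $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$, and for some $\rho\ge0$
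$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac\rho2|x'-x|^2$$
for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. This covers $C^{1+}$ functions and proper, lsc, convex functions. For such $f$, Theorem 1.1 of [1] states that proto-differentiability implies
$$D(\partial f)(\bar x|\bar v)(w)\subset D^*(\partial f)(\bar x|\bar v)(w)\quad\text{for all }w.\tag{1.2}$$

A single direction is treated in [1, Thm. 2.4] for $C^{1+}$ functions. That result requires "adequate" directional differentiability, which adds to (1.1) a condition on the neighboring rays. The extra condition is automatic for $n=1$, and its necessity for $n\ge2$ is not addressed. Without it, the standard estimate is $z\in\operatorname{con}D^*(\nabla f)(\bar x)(w)$; see [2, Thm. 13.52]. More recent links between derivatives and coderivatives, due to Gfrerer and Outrata [5] and Gfrerer [6], concern tangent cones that are subspaces and limits of such cones.

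Our first result is that one direction does suffice, up to sign, when the nonsmoothness is at most two-dimensional.

**Theorem 1.1.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Suppose that the linear span of $N_{\operatorname{gph}\partial f}(\bar x,\bar v)$ has dimension at most $n+2$, as is always the case when $n\le2$. Then every derivable vector $(w,z)$ satisfies*
$$z\in D^*(\partial f)(\bar x|\bar v)(w)\qquad\text{or}\qquad -z\in D^*(\partial f)(\bar x|\bar v)(-w).\tag{1.3}$$

Behind this lies a statement with no restriction on dimension, which sharpens the convex hull estimate. For $w\ne0$ put
$$H=\{z^*\mid\langle z^*,w\rangle=\langle z,w\rangle\}.$$

**Theorem 1.2.** *Let $f$ be of class $C^{1+}$ around $\bar x\in\mathbb R^n$, and suppose that (1.1) holds with $w\neq0$.*

(a) *One has $z\in\operatorname{con}\big[D^*(\nabla f)(\bar x)(w)\cap H\big]$.*

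(b) *For every $u\in\mathbb R^n$ there exists $z^*\in D^*_\pm(\nabla f)(\bar x)(w)\cap H$ with $\langle z^*,u\rangle=\langle z,u\rangle$.*

The convex hull in (a) is unavoidable, in the following strong sense.

**Theorem 1.3.** *Let $n\ge2$, $w\ne0$ and $z\in\mathbb R^n$. Each of the following can be arranged, at all points $x$ of the line $\mathbb Rw$, by some $f:\mathbb R^n\to\mathbb R$ with globally lipschitzian gradient and with $\nabla f(tw)=tz$ for all $t\in\mathbb R$.*

(a) *Given a polytope in $H$ having $z$ in its interior relative to $H$, the set $D^*(\nabla f)(x)(w)\cap H$ is exactly its set of vertices.*

(b) *Given an open set $U\subset\mathbb R^n$ such that $U\cap H$ is connected and $z\in\operatorname{con}(U\cap H)$, one has $D^*_\pm(\nabla f)(x)(w)\subset U$, and $f$ is $C^\infty$ off the line.*

Thus, for an open set $U$ whose section $U\cap H$ is connected, a $C^{1+}$ function satisfying (1.1) and $D^*(\nabla f)(\bar x)(w)\subset U$ exists if and only if $z\in\operatorname{con}(U\cap H)$.

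Part (a) shows that the extra condition in [1, Thm. 2.4] cannot be dropped for any $n\ge2$, and that the choice of sign in (1.3) is needed already in the plane. For $n\ge3$, part (b) applies to $U=\mathbb R^n\setminus\{z\}$, and then both alternatives in (1.3) fail. Taking $n=3$, we see that $n+2$ cannot be replaced by $n+3$ in Theorem 1.1. These counterexamples can be made convex by adding $\frac\rho2|x|^2$, which translates $z$ and the coderivative values by $\rho w$.

On the positive side, we obtain a chain rule along curves that needs no convexification.

**Corollary 1.4.** *Let $f$ be either a function on $\mathbb R^2$ that is prox-regular and subdifferentially continuous at every point of $\operatorname{gph}\partial f$, or the indicator of a closed convex set $C\subset\mathbb R^3$. Then every curve $(x(t),v(t))$ in $\operatorname{gph}\partial f$ satisfies*
$$\dot v(t)\in D^*_\pm(\partial f)\big(x(t)|v(t)\big)\big(\dot x(t)\big)$$
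*wherever it is differentiable.*

**Proof.** Velocities are derivable, so the first case is contained in Theorem 1.1. In the second case, the graph is invariant under $(x,v)\mapsto(x,sv)$ for $s>0$. Regular normals at $(x,v)$ are therefore orthogonal to $(0,v)$, and by taking limits so are all normals. If $v\ne0$, they span at most five dimensions, and Theorem 1.1 applies.

If $v=0$, the difference quotients of $\partial f$ are the normal cone mappings of the sets $(C-x)/s$. These converge graphically as $s\searrow0$ by Attouch's theorem [2, Thm. 12.35], so (1.2) applies. □

Theorem 1.2 is proved in Section 2, with part (b) in a quantitative form. The planar argument borrows an idea from the theory of Lipschitz quotient mappings [7], [8], [9]: one follows paths along which a function grows linearly, and observes that such paths obstruct one another. That theory also loses rigidity in dimension three [10]. Section 3 derives Theorem 1.1 by the change of variables of [1] and shows that derivability cannot be omitted. Theorem 1.3 is proved in Section 4, where part (b) uses loops with prescribed average, as in Gromov's convex integration [11].

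## 2. Functions with Lipschitzian Gradient

In this section $f$ is of class $C^{1+}$ around $\bar x$. We take $n\ge2$, since the case $n=1$ follows by adding a dummy variable. The set $D(\nabla f)(\bar x)(w)$ consists of the cluster points of the quotient in (1.1). We write $P_S$ for the orthogonal projection onto a subspace $S$.

**Theorem 2.1.** *Let $\kappa>0$ be a Lipschitz constant for $\nabla f$ around $\bar x$, let $|w|=1$, and let $\delta$ be the diameter of $D(\nabla f)(\bar x)(w)$. For every $z\in D(\nabla f)(\bar x)(w)$ and every two-dimensional subspace $S$ containing $w$, there exists $z^*\in D^*_\pm(\nabla f)(\bar x)(w)$ with*
$$|P_S(z^*-z)|\le20\sqrt{\kappa\delta}.$$

Theorem 1.2(b) is the case $\delta=0$.

We work with the lipschitzian function $g=\langle w,\nabla f\rangle$. By scalarization [2, Prop. 9.24],
$$D^*(\nabla f)(x)(w)=\partial g(x),\qquad D^*_\pm(\nabla f)(x)(w)=\partial_\pm g(x):=\partial g(x)\cup-\partial(-g)(x).$$
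Recall that $\xi$ is a *regular* subgradient of $g$ at $x$ if $g(x')\ge g(x)+\langle\xi,x'-x\rangle+o(|x'-x|)$. We use three standard facts about lipschitzian functions [2, Chaps. 8–10].

* The set $\partial g(x)$ consists of the limits of regular subgradients at points tending to $x$. It is nonempty and bounded by the Lipschitz constant, and $\partial g$ has closed graph.
* If $\varphi$ is lipschitzian and $g+\varphi$ has a local minimum at $x$ relative to a closed convex set $Q$, then $0\in\partial g(x)+\partial\varphi(x)+N_Q(x)$.
* For a subspace $S$, one has $\partial(g|_S)(0)\subset P_S\,\partial g(0)$.

By positive homogeneity and a rigid motion, we may take $\bar x=0$ and $w=(1,0,\dots,0)$. Choose a symmetric matrix $A$ with $Aw=z$ and $\|A\|=|z|$, for instance a multiple of a reflection. Subtracting $\frac12\langle x,Ax\rangle$ and an affine function from $f$ translates all the derivative and coderivative values at $w$ by $-z$. We may therefore assume that
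$$f(0)=0,\qquad\nabla f(0)=0,\qquad z=0,\qquad x=(t,y),\qquad g=\partial f/\partial t.\tag{2.1}$$

The planar arguments use the fact that $g$ is a partial derivative only through the next estimate.

**Lemma 2.2.** *Let $n=2$. Suppose that $\nabla f$ has Lipschitz constant $1$ near the origin and that $|\nabla f(t,0)|\le\varepsilon t$ for all small $t\ge0$, where $\varepsilon>0$. Then for small $b>a\ge0$ and small $Y>0$,*
$$\Big|\int_a^b\big[g(t,Y)-g(t,0)\big]dt\Big|\le\varepsilon(a+b)Y+Y^2 .$$

**Proof.** The integral equals $\int_0^Y[f_y(b,y)-f_y(a,y)]\,dy$, and $|f_y(t,y)|\le\varepsilon t+y$. □

**Lemma 2.3.** *Under the assumptions of Lemma 2.2, the set $\partial_\pm g(0)$ contains a vector of norm at most $14\sqrt\varepsilon$.*

**Proof.** Put $c=7\sqrt\varepsilon$ and suppose that all elements of $\partial_\pm g(0)$ have norm greater than $2c$. Their norms are at most $1$, so $\varepsilon<1$ and $\varepsilon<c$. Choose a closed disk $B$ of radius $R$ around the origin on which the assumptions hold and all elements of $\partial_\pm g(x)$ have norm greater than $2c$. For $\sigma=\pm1$ and any $\varphi$ with Lipschitz constant $2c$, it follows that
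$$\sigma g-\varphi\ \text{ has no local maximum in }\operatorname{int}B.\tag{2.2}$$

*Step 1: both signs occur near the ray at every scale.* Let $Y=\sqrt\varepsilon\,\tau$, with $\tau>0$ so small that $Q_\tau=[\tau,4\tau]\times[0,2Y]$ lies in $\frac12B$. We claim that for each sign $\sigma$ there is a point
$$p=(p_1,p_2)\in Q_\tau\quad\text{with}\quad\sigma g(p)>\varepsilon p_1.\tag{2.3}$$
Otherwise $\sigma g\le4\varepsilon\tau$ on $Q_\tau$. For $q=(t,Y)$ with $2\tau\le t\le3\tau$, the disk of radius $Y$ around $q$ lies in $Q_\tau$. By (2.2), the maximum of $\sigma g-2c|\cdot-q|$ over this disk is attained on its boundary. Hence
$$\sigma g(t,Y)\le4\varepsilon\tau-2cY=-10\varepsilon\tau,\qquad\text{whereas}\qquad\sigma g(t,0)\ge-3\varepsilon\tau .$$
The integral in Lemma 2.2 over $[2\tau,3\tau]$ then has absolute value at least $7\varepsilon\tau^2$. The lemma bounds it by $5\varepsilon\tau Y+Y^2\le6\varepsilon\tau^2$, which proves the claim.

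*Step 2: these points are joined to the boundary of $B$.* For $p$ as in (2.3), put $\varphi(x)=\varepsilon|t|+c|x-p|$. Let $\Omega$ be the component containing $p$ of the relatively open set $\{x\in B\mid\sigma g(x)>\varphi(x)\}$. The maximum of $\sigma g-\varphi$ over the closure of $\Omega$ is positive, so it is attained in $\Omega$. By (2.2) it is attained on the boundary of $B$. Therefore $\Omega$ contains a path from $p$ to a boundary point $b$ of $B$, and
$$\sigma g(b)>cR/2.\tag{2.4}$$
This path avoids the segment $[0,R]\times\{0\}$, on which $|g|\le\varepsilon t$.

All the rectangles $Q_\tau$ lie in the sector $\Sigma=\{0\le y\le2\sqrt\varepsilon\,t\}$. At a point $x=(t,y)$ of the path that belongs to $\Sigma$, we have
$$\varepsilon t+c|x-p|<|g(x)|\le\varepsilon t+y,$$
and so $|t-p_1|<\frac27t$. Since $\tau\le p_1\le4\tau$, it follows that
$$\text{the path meets }\Sigma\text{ only where }\tau/2<t<8\tau.\tag{2.5}$$
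Let $\Gamma$ be the vertical segment from $(p_1,0)$ to $p$, followed by this path.

*Step 3: the paths obstruct one another.* Carry out the construction with $\tau^\nu=8^{-\nu}$ and $\sigma^\nu=(-1)^\nu$ for all large $\nu$, obtaining $p^\nu$, $b^\nu$ and $\Gamma^\nu$. Then $\Gamma^\nu$ and $\Gamma^{\nu+1}$ are disjoint. Indeed, their vertical segments lie in disjoint rectangles, $g$ has opposite signs on their remaining parts, and by (2.5) the remaining part of each misses the rectangle of the other.

In polar coordinates, $\Gamma^\nu$ is a path in $[0,R]\times[0,2\pi]$ from $(p_1^\nu,0)$ to a point $(R,\theta^\nu)$ with $0<\theta^\nu<2\pi$. Two paths in a rectangle whose endpoints alternate around its boundary must intersect. Since $p_1^{\nu+1}<p_1^\nu$, this forces $\theta^{\nu+1}>\theta^\nu$. Consequently the points $b^\nu$ converge. But $(-1)^\nu g(b^\nu)>cR/2$ by (2.4), which contradicts the continuity of $g$. □

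**Proof of Theorem 2.1.** Because $|z|\le\kappa$, the normalization (2.1) leaves $\nabla f$ with Lipschitz constant $2\kappa$. It also gives $\limsup_{t\searrow0}|\nabla f(tw)|/t\le\delta$. Lemma 2.3 therefore applies to the restriction of $f/(2\kappa)$ to $S$, for every $\varepsilon>\delta/(2\kappa)$. By the rule for restrictions, the compact set $P_S\,\partial_\pm g(0)$ contains a vector of norm at most $28\kappa\sqrt\varepsilon$. Let $\varepsilon$ decrease to $\delta/(2\kappa)$ and note that $14\sqrt2<20$. □

**Proof of Theorem 1.2(a).** Assume (2.1), so that $H=w^\perp$. The set $\partial g(0)\cap H$ is compact. By separation, it suffices to find in it, for each unit vector $u\perp w$, an element $\xi$ with $\langle\xi,u\rangle\le0$. Restricting to the span of $w$ and $u$ and rescaling $f$, we may assume that $n=2$, that $u=(0,1)$, and that the assumptions of Lemma 2.2 hold for every $\varepsilon>0$.

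Fix $\theta\in(0,\frac14)$. For small $\tau>0$ put $Y=\theta^2\tau$, and minimize
$$\psi(t,y)=g(t,y)-4\theta y+2\theta^2|t-2\tau|\qquad\text{over }[\tau,3\tau]\times[0,Y].$$
On the bottom side, $\psi\ge-o(\tau)$. On the two vertical sides,
$$\psi\ge-o(\tau)-(1+4\theta)Y+2Y\ge-o(\tau).$$
By Lemma 2.2, the average of $\psi(t,Y)$ over $|t-2\tau|\le\theta\tau$ is at most
$$o(\tau)+\frac{Y^2}{2\theta\tau}-4\theta Y+\theta^3\tau=o(\tau)-\tfrac52\theta^3\tau .$$
For small $\tau$, a minimizer thus lies in the interior of the rectangle or in the relative interior of its top side. There $g$ has a subgradient $\xi$ with $|\xi_1|\le2\theta^2$ and $\xi_2\le4\theta$. Taking cluster points, first as $\tau\searrow0$ and then as $\theta\searrow0$, gives the required element. □

**Corollary 2.4.** *Suppose that (1.1) holds and that $D^*_\pm(\nabla f)(\bar x)(w)$ lies in an affine set of dimension at most two. Then $z\in D^*_\pm(\nabla f)(\bar x)(w)$.*

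**Proof.** The case $w=0$ is trivial, so assume (2.1). By Theorem 1.2(a), the affine set is a subspace $E$. If $E\cap w^\perp$ is spanned by one vector $u$, possibly zero, then Theorem 1.2(b) gives an element of $\partial_\pm g(0)$ that lies in $E\cap w^\perp$ and is orthogonal to $u$. This element is $0$.

Otherwise $E\subset w^\perp$. Since $\partial g$ has closed graph and is locally bounded, $\langle\nabla g(x),w\rangle\to0$ as $x\to0$ through points of differentiability. Hence $g(x+sw)-g(x)=o(s)$ as $(x,s)\to0$. Fix $M>0$ and take $s=M|x|$. Integration along the segment from $x$ to $x+sw$ gives
$$s\,g(x)=f(x+sw)-f(x)+o(|x|^2).$$
We have $f(sw)=o(s^2)$ and $\nabla f(sw)=o(s)$. If $\kappa$ is a Lipschitz constant of $\nabla f$, both $|f(x+sw)|$ and $|f(x)|$ are therefore at most $\frac\kappa2|x|^2+o(|x|^2)$. Thus $\limsup_{x\to0}|g(x)|/|x|\le\kappa/M$. As $M$ is arbitrary, $g$ is differentiable at $0$ with gradient $0$, so $0\in\partial g(0)$. □

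## 3. Passage to Prox-Regular Functions

The reduction to the $C^{1+}$ case is that of Rockafellar and Zagrodny. It rests on the following result of Poliquin and Rockafellar, in which $e$ is a Moreau envelope of a localization of $f$.

**Proposition 3.1** ([4, Thm. 4.4, Prop. 4.6]; see [1, Sec. 3])**.** *Let $f$ be prox-regular and subdifferentially continuous at $0$ for $0$. For small $\lambda>0$ there is a function $e$, of class $C^{1+}$ around $0$, such that for $(x,v)$ near $(0,0)$*
$$v\in\partial f(x)\iff v=\nabla e(x+\lambda v).$$

**Proof of Theorem 1.1.** Translate the graph so that $(\bar x,\bar v)=(0,0)$. The linear isomorphism $L(x,v)=(x+\lambda v,v)$ carries $\operatorname{gph}\partial f$ locally onto $\operatorname{gph}\nabla e$. Hence $(w',z')=L(w,z)$ is derivable for $\nabla e$. Normal cones are transformed by $(L^*)^{-1}$, and $(L^*)^{-1}J=JL$ for $J(w,z)=(z,-w)$. It follows that
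$$\operatorname{gph}D^*(\nabla e)(0)=L\big[\operatorname{gph}D^*(\partial f)(0|0)\big].$$

The span $V$ of this set has dimension at most $n+2$. It projects onto the first factor of $\mathbb R^n\times\mathbb R^n$, because $D^*(\nabla e)(0)$ is nonempty-valued. The affine set $\{\zeta\mid(w',\zeta)\in V\}$ therefore has dimension at most two, and it contains $D^*_\pm(\nabla e)(0)(w')$. By Corollary 2.4, one of the vectors $\pm(w',z')$ belongs to $\operatorname{gph}D^*(\nabla e)(0)$. Applying $L^{-1}$ yields (1.3). □

The counterexample in [1, Prop. 3.3] exhibits one derivative value outside the coderivative. The next example separates the entire derivative value from the symmetrized coderivative, so derivability cannot be omitted from Theorem 1.1.

**Proposition 3.2.** *Let $w=(1,0)$. There are constants $c,C>0$ and, for every large $k$, a function $f$ on $\mathbb R^2$ whose gradient has Lipschitz constant $Ck$ and for which*
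$$|z|\le C/k\ \text{ on }D(\nabla f)(0)(w),\qquad|z^*|\ge c\ \text{ on }D^*_\pm(\nabla f)(0)(w).$$
*In particular, the bound in Theorem 2.1 cannot be replaced by a constant multiple of $\kappa^{1-\alpha}\delta^\alpha$ for any $\alpha>\frac12$.*

**Proof.** Choose a $C^\infty$ function $a$ supported in $(-1,1)$ with $a(0)=0$ and $a'(0)=-1$. Put $b(\eta)=2\eta a'(\eta)-4a(\eta)$. Replacing $a$ by $\rho a(\cdot/\rho)$ for small $\rho$, we can arrange that $|b|\le\frac14$. With $r=|(t,y)|$, $s=k\log r$ and $\eta=ky/t$, define $f(0)=0$ and
$$f(t,y)=ty+\frac{r^2}{k^2}\sin s+\frac{t^2}{k}a(\eta)+\frac{t^2}{4k^2}b(\eta)\sin2s .$$
Terms involving $a$ or $b$ are taken to be zero outside the sector $\Sigma=\{k|y|\le t\}$.

Away from the origin $f$ is smooth, with gradient $O(r)$ and Hessian $O(k)$. This gives the Lipschitz bound. On the positive $t$-axis, $f_t=O(t/k)$ and $f_y=t+ta'(0)+O(t/k)=O(t/k)$, which gives the bound on $z$.

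Differentiation shows that
$$g=f_t=y+\frac tk\big[\cos s-b(\eta)\sin^2s\big]+g_0,$$
where
$$g_0=\frac t{k^2}\Big[2\sin s+\tfrac14(2b-\eta b')\sin2s\Big]-\frac{ty^2}{2kr^2}\,b\cos2s$$
has gradient $O(1/k)$. Outside $\Sigma$ we get
$$g_y=1-\frac{ty}{r^2}\sin s+O(1/k)\ge\tfrac12-O(1/k).$$
In $\Sigma\setminus\{0\}$ we have $\frac tk\nabla s=(1,0)+O(1/k)$ and $\frac tk\nabla\eta=(0,1)+O(1/k)$, so
$$\nabla g=\big(-(1+2b\cos s)\sin s,\ \ 1-b'\sin^2s\big)+O(1/k).$$
The first component of the leading term has absolute value at least $\frac12|\sin s|$. The second is at least $\frac12$ when $|\sin s|$ is below a fixed threshold. Thus $|\nabla g|\ge c$ off the origin, for some $c\in(0,\frac12)$ and all large $k$.

Finally, $g=y+O(r/k)$, so any regular subgradient of $\pm g$ at the origin is within $O(1/k)$ of $\pm(0,1)$. All elements of $\partial_\pm g(0)$ therefore have norm at least $c$. □

## 4. Optimality of the Convex Hull

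As in (2.1), we reduce Theorem 1.3 to $w=(1,0,\dots,0)$ and $z=0$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $r=|y|$, and call the line $y=0$ the axis. In both constructions we prescribe $g$ and integrate it.

**Lemma 4.1.** *Let $g$ be continuous off the axis, with $g(Mx)=Mg(x)$ for some $M>1$. Suppose that the functions $g(\cdot,y)$, $1\le|y|\le M$, have a common period and mean zero. Suppose also that*
$$f(t,y)=\int_0^tg(s,y)\,ds$$
*is of class $C^{1+}$ off the axis. Then $f$, extended by zero, has a globally lipschitzian gradient that vanishes on the axis.*

**Proof.** On the shell $1\le|y|\le M$, the function $f$ is periodic in $t$. Hence $f$, $\nabla f$ and the almost everywhere defined Hessian are bounded there. Since $f(Mx)=M^2f(x)$, there is a constant $C$ such that, off the axis, $|f|\le Cr^2$, $|\nabla f|\le Cr$, and $\nabla f$ has local Lipschitz constant $C$.

The first two bounds show that the extension is $C^1$ with zero gradient on the axis. The third gives the Lipschitz inequality between the endpoints of a segment that misses the axis, and the second gives it for a segment that meets the axis. □

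The first construction gives $g$ a system of valleys that merge, three at a time, as they leave the axis.

**Proof of Theorem 1.3(a).** Let $(0,k_1),\dots,(0,k_m)$ be the vertices, and put
$$\Lambda(y,s)=\min_{1\le i\le m}\{\langle k_i,y\rangle+is\},\qquad\ell(y)=\Lambda(y,0).$$
The interiority assumption gives $\ell(y)\le-c|y|$ for some $c>0$.

The function $\Pi(y,s)=\int_0^s\Lambda(y,s')\,ds'$ is of class $C^{1+}$. Indeed, $\Pi_s=\Lambda$. Because the slopes $i$ are distinct, $\nabla_y\Pi=\sum_i l_i(y,s)k_i$, where $l_i$ is the signed length of the interval between $0$ and $s$ on which the index $i$ attains the minimum. Each $l_i$ is continuous and piecewise linear.

Choose a $C^\infty$ function $a:[1,3]\to[0,1]$ that equals $1$ near $1$ and $0$ near $3$. Define
$$Z(r)=3\mathbb Z+\{-a(r),0,a(r)\}\qquad(1\le r\le3).$$
Since $Z(1)=\mathbb Z$ and $Z(3)=3\mathbb Z$, the rule $Z(3r)=3Z(r)$ extends this to all $r>0$. Each point of $Z(r)$ lies on a smooth branch $\beta(r')\in Z(r')$, defined for $r'$ near $r$, with $|\beta'|\le\max|a'|$. Put $d(t,r)=\operatorname{dist}(t,Z(r))$, so that $d\le\frac32r$, and define
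$$g(t,y)=\Lambda\big(y,\ \mu(y)\,d(t,|y|)\big).$$
Here $\mu(y)>0$ is chosen so that $g(\cdot,y)$ has mean zero. There is exactly one such value, because the mean increases continuously and strictly from $\ell(y)<0$ to $\infty$ as $\mu$ goes from $0$ to $\infty$. By uniqueness $\mu(3y)=\mu(y)$, and so $g(3x)=3g(x)$.

We now check the smoothness required in Lemma 4.1. It suffices to consider $1\le r\le3$, since $Z(r)$ is constant near each power of $3$. The smooth hypersurfaces
$$t=3j,\qquad t=3j\pm\tfrac12a(r),\qquad t=3j\pm a(r),\qquad t=3j+\tfrac32\qquad(j\in\mathbb Z)$$
divide the shell into pieces on which $d$ is smooth and affine in $t$ with slope $\pm1$. On each piece, $\pm\mu^{-1}\Pi(y,\mu d)$ is a primitive of $\Lambda(y,\mu d)$ with respect to $t$. The mean is therefore a $C^{1+}$ function of $(y,\mu)$, and its derivative in $\mu$ is at least the mean of $d$, which is positive. By the implicit function theorem, $\mu$ is of class $C^{1+}$. By compactness and scaling, $\mu\ge\mu_0>0$.

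On each piece, $f$ is now given by a $C^{1+}$ formula. Adjacent formulas have the same value and the same $t$-derivative along their common hypersurface, hence the same gradient. Thus $f$ is $C^1$ off the axis, and $\nabla f$ is locally a continuous selection from finitely many lipschitzian mappings, so it is locally lipschitzian. Lemma 4.1 applies.

Let $\xi=(\xi_0,\xi')$ be a regular subgradient of $g$ at $(t,y)$. There are three cases.

*Case 1: $y\ne0$ and $d(t,r)>0$.* Moving $t$ toward a nearest point of $Z(r)$ decreases $g$ at a rate of at least $\mu_0$. Hence $|\xi_0|\ge\mu_0$.

*Case 2: $y\ne0$ and $d(t,r)=0$.* Along a branch through the point we have $g(\beta(|y'|),y')=\ell(y')$. Thus $\xi'+\xi_0\beta'(r)y/r$ is a regular subgradient of $\ell$ at $y$. Since $\ell$ is a minimum of linear functions, this vector is one of the $k_i$.

*Case 3: $y=0$.* Since $g$ vanishes on the axis, $\xi_0=0$. For each $y'\neq0$ there is $t'\in Z(|y'|)$ with $|t'-t|\le\frac32|y'|$, and testing at $(t',y')$ gives $\ell(y')\ge\langle\xi',y'\rangle+o(|y'|)$. Adding the inequalities for $y'$ and $-y'$ contradicts $\ell\le-c|\cdot|$. This case does not occur.

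It follows that every limit of regular subgradients whose first component is zero is one of the vertices $(0,k_i)$. Conversely, each $k_i$ is a vertex, so $\ell=\langle k_i,\cdot\rangle$ on a nonempty open cone. We have $g\ge\ell$, with equality where $d=0$. Hence $(0,k_i)$ is a regular subgradient at every point with $d=0$ and $y$ in that cone. Such points accumulate at every point of the axis. □

In the second construction the gradient of $g$ runs around a loop with average zero, at a frequency that increases toward the axis.

**Proof of Theorem 1.3(b).** The set $K=\{y\mid(0,y)\in U\}$ is open and connected, and $0\in\operatorname{con}K$. There is a continuous path $\gamma:[0,1]\to K$ with $\int_0^1\gamma=0$. To obtain one, write $0$ as a convex combination of points of $K$ and join them by a path in $K$. Parametrize it to rest at each of these points for a time close to its weight. The mean can thereby be made smaller than the distance from the path to the complement of $K$, and we subtract it.

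Choose $\rho>0$ so that the closed $4\rho$-neighborhood $U'$ of $\{0\}\times\gamma([0,1])$ lies in $U$.

We next build a family that transfers an oscillation from one variable to another. For $\lambda\in[0,1]$ and $p=(\alpha,\beta)$ in the torus $\mathbb R^2/\mathbb Z^2$, put
$$h_\lambda(p)=\lambda\cos2\pi\alpha+(1-\lambda)\cos2\pi\beta,\qquad V_\lambda(p)=\operatorname{area}\{q\mid h_\lambda(q)\le h_\lambda(p)\}.$$
All level sets of $h_\lambda$ are null. Consequently $V_\lambda(p)$ is jointly continuous, by dominated convergence, and each $V_\lambda$ is uniformly distributed on $[0,1]$. So $\gamma\circ V_\lambda$ has mean zero over the torus.

Reparametrize the family so that it is constant for $\lambda\le\frac13$ and for $\lambda\ge\frac23$. Then convolve it with a narrow smooth kernel in $(\lambda,\alpha,\beta)$ that is symmetric in $\alpha$ and $\beta$. The result is a $C^\infty$ mapping $\Phi(\lambda,\alpha,\beta)$ with the following properties.

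* Its values are within $\rho$ of $\gamma([0,1])$.
* For each $\lambda$, its mean over the torus is zero.
* For one and the same loop $\phi$, it equals $\phi(\beta)$ for $\lambda$ near $0$ and $\phi(\alpha)$ for $\lambda$ near $1$.

For an integer $M\ge2$ put $m(\lambda)=\int_0^1\Phi(\lambda,\alpha,M\alpha)\,d\alpha$. This vanishes for $\lambda$ near $0$ and $1$. Splitting $[0,1]$ into $M$ equal intervals and comparing with the mean over the torus gives $|m|\le\|\Phi_\alpha\|_\infty/M$. For a period $\omega>0$, define
$$G(t,r)=\Phi\Big(\lambda,\frac t\omega,\frac{Mt}\omega\Big)-m(\lambda),\qquad\lambda=\frac{\log r}{\log M},\qquad1\le r\le M.$$
This has mean zero in $t$. It equals $\phi(Mt/\omega)$ near $r=1$ and $\phi(t/\omega)$ near $r=M$. The rule $G(Mt,Mr)=G(t,r)$ therefore extends it smoothly to all $r>0$, and everywhere
$$r|G_r|\le\frac{2\|\Phi_\lambda\|_\infty}{\log M},\qquad r|G_t|\le\frac{M\big(\|\Phi_\alpha\|_\infty+M\|\Phi_\beta\|_\infty\big)}{\omega}.$$
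Take first $M$ and then $\omega$ so large that $|m|$, $r|G_r|$ and $r|G_t|$ are all at most $\rho$.

Now let $g(t,y)=\langle G(t,|y|),y\rangle$. Lemma 4.1 applies, and $f$ is $C^\infty$ off the axis. There
$$\nabla g=\Big(\langle G_t,y\rangle,\ \ G+\langle G_r,y\rangle\frac yr\Big)\in U'.$$

Suppose that $(\xi_0,\xi')$ is a regular subgradient of $\sigma g$, $\sigma=\pm1$, at a point $(t,0)$ of the axis. Then $\xi_0=0$, and
$$\langle\sigma G(t,r)-\xi',y\rangle\ge-o(r)\qquad\text{uniformly for }|y|=r.$$
Hence $G(t,r)\to\sigma\xi'$ as $r\searrow0$, so $\sigma(\xi_0,\xi')\in U'$ as well. Since $U'$ is closed, $\partial_\pm g(x)\subset U'\subset U$ for every $x$. □
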